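# Optimal Nonlinear Gradient Coding against Stragglers and Byzantine Workers via Multilevel Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a server can recover a sum of gradients from workers that send messages of bounded length, when an adversary silences or corrupts a fraction $p$ of them. Each data point is stored $d$ times on average, and each worker may send $r$ bits per coordinate, computed in any way from its data. Known approximate gradient codes send one real linear combination per worker and reach a squared error of order $p/d$. We show that, in high dimension and under mild conditions on the parameters, the minimax squared error over all codes is of order $p/(rd)$, with no logarithmic factor. Communication and replication are thus interchangeable, Byzantine workers cost only a constant factor more than stragglers, and linear codes are suboptimal by a factor of order $r$. The lower bound extends leverage scores to nonlinear messages. The upper bound is attained by a polynomial-time code that quantizes nested partial sums at increasing precision.

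## 1 Introduction

Summing gradients computed on many machines is the basic step of distributed learning. Some machines may fail to answer in time (*stragglers*), and some may return wrong values (*Byzantine workers*). Gradient coding protects the sum by storing each data point on several workers (Tandon et al., 2017). Exact recovery requires more copies of each point than there are faulty workers, so on large clusters one settles for an approximation (Raviv et al., 2018).

Formally, let $g_1,\dots,g_n\in\mathbb R^D$ be the gradients of $n$ data points, or of $n$ parts of a dataset. Write $G=[g_1,\dots,g_n]$ and $y=G1_n$. Each of $m$ workers stores a set $I_j\subseteq[n]$. The placement has *replication* $d\ge1$ if $\sum_j|I_j|\le dn$. At most $s=pm$ workers are faulty.

**Linear codes.** In the usual model, $I_j$ is the support of the $j$-th column of a matrix $A\in\mathbb R^{n\times m}$, and worker $j$ sends $\sum_iA_{ij}g_i$. If the workers in $T$ answer, the server returns $GA_Tw$ for suitable weights $w$. The quality of the code is measured by
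$$
\max_{|T|\ge m-s}\ \min_w\ \frac1n\|A_Tw-1_n\|^2. \tag{1}
$$
This is the largest value of the normalized squared error over all $G$ with operator norm $\|G\|\le1$. Expander codes achieve $O(p/d)$ for $p\le 1/2$ (Raviv et al., 2018).

**Objective.** Actual messages are finite strings, and they need not be linear. We want to find the smallest error achievable by *any* code with a given replication and message length, and to attain it efficiently.

### 1.1 Gradient Codes with a Bit Budget

A *$B$-bit code* consists of a placement, measurable encoders
$$
M_j=\psi_j\big((g_i)_{i\in I_j}\big)\in\{0,1\}^B,
$$
and a decoder $\hat y$. All three may depend on a public random seed $\omega$, independent of $G$. The error of the code is
$$
\sup_{\|G\|\le1}\ \mathbf E_\omega\ \max_{M'}\ \frac1n\|\hat y(M')-y\|^2. \tag{2}
$$
For stragglers, $M'$ is obtained from $(M_1,\dots,M_m)$ by erasing at most $s$ entries. For Byzantine workers, it is obtained by changing at most $s$ entries. The adversary therefore knows the code, the seed and the gradients.

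We write $\mathcal E^{\rm str}$ and $\mathcal E^{\rm byz}$ for the infimum of (2) over $B$-bit codes with replication $d$. Since an erased message can be replaced by zeros, $\mathcal E^{\rm str}\le\mathcal E^{\rm byz}$. Our bounds involve the *rate*
$$
r:=\min\{B/D,\ n/m\}.
$$
It is the number of bits per coordinate, capped at the point where more bits stop improving the order of the error.

**Existing approaches.** Lower bounds and optimal codes for a given load are listed as open questions by Charles and Papailiopoulos (2018). Munim and Ramamoorthy (2026) single out the communication-constrained version as open, and give linear constructions and a lower bound. The available lower bounds count the data points that the adversary can deprive of their workers. For (1) this gives $\lfloor s/d\rfloor/n$, which vanishes as the data are split more finely. Section 3.3 gives details.

### 1.2 Summary of Contributions

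- We prove a lower bound of order $p/(rd)$ for arbitrary encoders and decoders, already against stragglers.
- We construct a code with balanced loads and error of order $p/(rd)$, even against Byzantine workers. Encoding and decoding take polynomial time.
- We deduce that this code improves on every linear code, run in infinite precision, by a factor of order $r$.

**Layout.** Section 2 describes the code. Section 3 states the main theorem and compares it with earlier work. Section 4 presents the two bounds behind it, and the remaining proofs are in the appendix. Throughout, $\log$ is in base two and $c,C$ are positive absolute constants.

## 2 A Code Based on Multilevel Quantization

Suppose that we group the data into cells and spread a description of each cell's sum over $d$ workers. With a good placement, the adversary can destroy only $O(s/d)$ cells, so we want many small cells. But the total budget is about $rm$ bits per coordinate, so small cells must be quantized coarsely. Balancing these two errors with a single partition loses a factor $\log(rd/p)$.

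We use nested partitions instead. Small cells carry coarse values, and larger cells carry corrections to them. Losing a large cell then does little harm, because its correction is small.

### 2.1 Choice of the Cells

Set $\eta=2^{-10}$ and suppose that $rd\ge\eta^{-2}$. Let $K=\lfloor\log(\eta^2rd)\rfloor$, and let $N$ be the largest power of two not exceeding $\eta rm$. For $0\le k\le K$, define
$$
\alpha_k=2^{-\lfloor\min(k,K-k)/2\rfloor},\qquad
n_k=N\alpha_k2^{-k},\qquad
d_k=\Big\lceil\frac d{40}\Big(\alpha_k+\frac1{K+1}\Big)\Big\rceil .
$$
The *cells* of level $k$ are the sets $\{i:(v-1)n/n_k<i\le vn/n_k\}$ for $v\in[n_k]$. We check in Appendix B that each has at most $2n/n_k$ points. We also check that each cell of level $k\ge1$ is a union of at most four cells of level $k-1$, its *children*.

### 2.2 Choice of the Messages

**Quantization.** Let $\sigma_{k,v}$ be the sum of the gradients in cell $(k,v)$, and put
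$$
\rho_k=\sqrt{2n/n_k},\qquad \delta_k=2^{-2^k},\qquad \tau_k=\delta_k\rho_k/\sqrt D .
$$
The seed consists of independent vectors $\omega_{k,v}$, uniform on $[0,1)^D$. We round coordinatewise,
$$
\tilde\sigma_{k,v}=\tau_k\lfloor\sigma_{k,v}/\tau_k+\omega_{k,v}\rfloor,
$$
and attach to each cell the vector
$$
z_{0,v}=\tilde\sigma_{0,v},\qquad
z_{k,v}=\tilde\sigma_{k,v}-\sum_{u\text{ child of }v}\tilde\sigma_{k-1,u}\quad(k\ge1). \tag{3}
$$
Any worker storing the cell can compute $z_{k,v}$. This vector has a description of $b_k=15\cdot2^kD$ bits (Appendix B).

**Dispersal.** We encode this description with a Reed–Solomon code of length $d_k$ and dimension $\lceil d_k/4\rceil$ over the field with $2^{f_k}$ elements, where $f_k=\lceil4b_k/d_k\rceil$. The $d_k$ symbols of the codeword are the *shares* of the cell. They are assigned to the workers once and for all, using Lemma 4.6 at each level. A worker stores every cell of which it has a share, and its message is the list of its shares.

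### 2.3 Choice of the Weights

The server decodes each cell separately and obtains a vector $z'_{k,v}$, set to zero if decoding fails. Some of these vectors are wrong. With $t_k=240s/d_k$, it computes
$$
w_k\in\arg\min\Big\{\Big\|\sum_vw_v\,z'_{k,v}(z'_{k,v})^{\top}\Big\| \;:\; w\in[0,1]^{n_k},\ \sum_v(1-w_v)\le t_k\Big\} \tag{4}
$$
and returns $\hat y=\sum_{k,v}w_{k,v}z'_{k,v}$.

**Complexity.** Apart from sums and rounding, the method needs Reed–Solomon encoding and decoding, and the $K+1$ semidefinite programs (4). Solving these within a constant factor only changes the constants below. All steps thus take polynomial time. The placement and the encoders do not depend on $s$.

## 3 Main Results

### 3.1 Assumptions

Let $C_0$ be a sufficiently large absolute constant.

**Assumption 3.1 (High dimension).** $D\ge\max\{n,\ d\log d\}$.

This is the usual situation in gradient coding, where the model has many more parameters than the dataset has parts.

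**Assumption 3.2 (Replication).** $C_0\log^2(2+r)\le d\le m$.

For bounded $r$, this only asks that $d$ exceed a constant. Some condition of this kind is needed, because random faults remove all copies of about a fraction $p^d$ of the data, whatever the message length.

**Assumption 3.3 (Approximate regime).** $2d\le s\le m/4$ and $rd\ge C_0\log(1/p)$.

The inequality $s\ge2d$ places us beyond the range of exact codes. The last inequality ensures that faults, and not quantization alone, dominate our upper bound.

### 3.2 Main Rates

**Theorem 3.4 (Main result).** *Under Assumptions 3.1–3.3,*
$$
c\,\frac p{rd}\ \le\ \mathcal E^{\rm str}\ \le\ \mathcal E^{\rm byz}\ \le\ C\,\frac p{rd}.
$$
*The upper bound is attained by the code of Section 2, in which every worker stores at most $dn/m$ points.*

**Optimality and comparison with linear codes.** Up to constants, the error depends on the two resources only through their product $rd$. In the classical case $n=m$, one bit per coordinate already gives the order $p/d$ of real-valued expander codes. When $n\gg m$, longer messages keep reducing the error, whereas no linear code goes below $p/(32d)$ (Remark 4.4).

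**Corollary 3.5 (Gradient descent).** *Let $F=\frac1n\sum_iF_i$ have a $\beta$-Lipschitz gradient, and suppose that $\frac1n\sum_i\nabla F_i\nabla F_i^\top\preceq\nu^2I$ everywhere. Run gradient descent with step $1/\beta$, estimating each gradient with the rescaled code of Section 2 and a fresh seed. Under Assumptions 3.1–3.3, with up to $s$ Byzantine workers in each of $J$ rounds,*
$$
\frac1J\sum_{t<J}\mathbf E\|\nabla F(\theta_t)\|^2\le\frac{2\beta\,(F(\theta_0)-\inf F)}J+C\nu^2\frac p{rd}.
$$

### 3.3 Related Work

| Method | Message | Faults | Guarantee |
|---|---|---|---|
| Tandon et al. (2017) | $D$ reals | Stragglers | Exact if $d\ge s+1$ |
| Ye and Abbe (2018) | $D/b$ reals | Stragglers | Exact if $d\ge s+b$ |
| Chen et al. (2018) | $D$ reals | Byzantine | Exact if $d\ge2s+1$ |
| Raviv et al. (2018) | $D$ reals | Stragglers | $O(p/d)$; lower bound $\lfloor s/d\rfloor/n$ |
| Theorem 3.4 | $rD$ bits | Either | $\Theta(p/(rd))$ over all codes |

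*Table 1: Guarantees against worst-case faults.*

**Approximate linear codes.** Besides expanders, constructions use sparse random graphs (Charles et al., 2017), block designs (Kadhe et al., 2019) and their probabilistic relaxations (Jiang et al., 2026). Glasgow and Wootters (2021) treat random and adversarial stragglers together. Munim and Ramamoorthy (2026) allow linear messages of fewer than $D$ reals. Their lower bound, like that of Raviv et al., counts the parts left with too few workers. Our adversary also silences all the holders of chosen points. The difference is that we account for the damage this does to the rest of the sum.

**Quantized codes.** Li and Skoglund (2024) and Song and Choi (2026) quantize linear messages and analyze random stragglers.

**Byzantine workers.** DETOX (Rajput et al., 2019) relies on a random grouping that is independent of the faulty set. ByzShield (Konstantinidis and Ramamoorthy, 2021) withstands an omniscient adversary through an expander placement and majority votes, but its workers return each of their gradients in full. If each returns $L$ gradients, then $n=Lm/d$, and the counting bound is of order $p/L$ whatever the replication.

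**Borrowed tools.** Spreading Reed–Solomon shares along an expander goes back to Alon, Edmonds and Luby (1995). Stochastic rounding of gradients is standard (Alistarh et al., 2017). The telescoping sum (3) is the device of multilevel Monte Carlo (Giles, 2008), and (4) is the spectral reweighting of robust statistics (Diakonikolas et al., 2016; Steinhardt et al., 2018). Lemma 4.1 is the Gaussian form of Chang's inequality (Impagliazzo et al., 2014), which Barnes et al. (2020) use for workers with independent samples.

**Summary.** To our knowledge, no published result gives matching bounds for finite messages and worst-case faults. The additional ingredients are Lemma 4.2, which handles overlapping data and nonlinear messages, and the allocation of replication and bits across nested cells.

## 4 Theoretical Analysis

### 4.1 Projections and Leverage Scores of Nonlinear Messages

Fix a deterministic code, and let $g_1,\dots,g_n$ be independent $\mathcal N(0,I_D)$ vectors. We work in the Hilbert space of square-integrable random vectors, with $\langle U,V\rangle=\mathbf E[U^\top V]$ and norm $\|\cdot\|_{L^2}$. For $T\subseteq[m]$, the map $P_T=\mathbf E[\,\cdot\mid M_T]$ is an orthogonal projection. The best decoder for $T$ is $P_Ty$, and its normalized error is
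$$
e(T)=\frac1{nD}\|y-P_Ty\|_{L^2}^2 .
$$
We define the *leverage scores* and the *effective dimension* of the surviving messages as
$$
\ell_T(i)=\frac1D\|P_Tg_i\|_{L^2}^2\in[0,1],\qquad d_{\rm eff}(T)=\sum_{i=1}^n\ell_T(i).
$$
For linear messages observed in Gaussian noise, these are the ridge leverage scores of Alaoui and Mahoney (2015) and their sum. For finite messages, entropy takes the place of rank.

**Lemma 4.1.** *For a $B$-bit code, $d_{\rm eff}(T)\le2rm$ for every $T$.*

*Proof.* View $G$ as a standard Gaussian vector $X\in\mathbb R^{nD}$. For an event $E$ of positive probability, let $\mu=\mathbf E[X\mid E]$. Jensen's inequality gives
$$
e^{\|\mu\|^2}\le\mathbf E[e^{\mu^\top X}\mid E]\le e^{\|\mu\|^2/2}/\Pr(E),
$$
so $\|\mu\|^2\le2\ln(1/\Pr(E))$. Averaging over the values of $M_T$ shows that $D\,d_{\rm eff}(T)$ is at most twice the entropy of $M_T$ in nats. It is thus at most $2Bm$. Also $d_{\rm eff}(T)\le n$. ∎

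The next lemma shows that silencing the holders of one point can cost order $1/d_{\rm eff}$, although the point itself has weight $1/n$.

**Lemma 4.2.** *Suppose that the code has replication $d$, that $e(T)\le1/8$ and that $d_{\rm eff}(T)\le\Lambda$. Then removing at most $2d$ workers from $T$ can increase $e$ by at least $1/(8\Lambda)$.*

*Proof.* Let $L$ be the set of points stored by at most $2d$ workers. Markov's inequality gives $|L|\ge n/2$. Let $T_i$ be $T$ without the workers that store $i$, and set $\Delta=\max_{i\in L}(e(T_i)-e(T))$.

The messages $M_{T_i}$ are independent of $g_i$, so $P_{T_i}g_i=0$. Since the projections are nested,
$$
\langle P_Ty,g_i\rangle=\langle P_Ty-P_{T_i}y,\ P_Tg_i\rangle,
\qquad
\|P_Ty-P_{T_i}y\|_{L^2}^2=nD\,(e(T_i)-e(T)).
$$
Two applications of the Cauchy–Schwarz inequality yield
$$
\sum_{i\in L}\langle P_Ty,g_i\rangle\le D\sqrt{n\Delta}\sum_{i\in L}\sqrt{\ell_T(i)}\le D\sqrt{n\Delta|L|\Lambda}.
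$$
On the other hand, let $y_L=\sum_{i\in L}g_i$. As $n\,e(T)\le|L|/4$,
$$
\sum_{i\in L}\langle P_Ty,g_i\rangle=\langle y,y_L\rangle-\langle y-P_Ty,y_L\rangle\ge D|L|-D\sqrt{n\,e(T)|L|}\ge\frac{D|L|}2 .
$$
Hence $\Delta\ge|L|/(4n\Lambda)\ge1/(8\Lambda)$. ∎

### 4.2 Lower Bound for Arbitrary Codes

**Proposition 4.3 (Gaussian gradients).** *Let $s\ge2d$, and suppose that $d_{\rm eff}(T)\le\Lambda$ for all $T$. Then some $T$ with $|T|\ge m-s$ satisfies*
$$
e(T)\ge\frac18\min\Big\{1,\frac s{4d\Lambda}\Big\}.
$$

*Proof.* Start from $T=[m]$ and apply Lemma 4.2 repeatedly. Stop when $e(T)>1/8$, or after $\lfloor s/(2d)\rfloor\ge s/(4d)$ steps. ∎

This holds for all $n$ and $D$, and the set $T$ does not depend on the realized gradients.

**Remark 4.4 (Linear codes).** For a linear code, let $\Pi_T$ be the projection onto the range of $A_T$. Then $\mathbf E[G\mid M_T]=G\Pi_T$. It follows that $d_{\rm eff}(T)=\operatorname{tr}\Pi_T\le m$ and $e(T)=\frac1n\|(I-\Pi_T)1_n\|^2$. For $s\ge2d$, the error (1) is therefore at least $p/(32d)$, however large $n$ is.

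In high dimension, a rescaled Gaussian matrix lies in the operator-norm ball with high probability. This gives a worst-case bound.

**Theorem 4.5.** *If $D\ge n$ and $s\ge2d$, then*
$$
\mathcal E^{\rm str}\ge\frac1{1600}\min\Big\{1,\frac p{8rd}\Big\}.
$$

### 4.3 Rates for the Multilevel Code

The assignment of the shares comes from a standard sampler argument. We write $\ln_+=\max\{\ln,0\}$.

**Lemma 4.6 (Placement).** *Consider $n'$ cells with $d'$ shares each, where $d'\ge120(1+\ln_+(n'd'/m))$. The shares can be assigned to $m$ workers so that:*

1. *each worker receives at most $\lceil n'd'/m\rceil$ shares;*
2. *for every set $S$ of at most $m/4$ workers, at most $240|S|/d'$ cells have more than $3d'/8$ shares in $S$.*

**Theorem 4.7.** *Let Assumptions 3.1 and 3.2 hold, and let $rd\ge\eta^{-2}$. The construction of Section 2 is a $B$-bit code with $|I_j|\le dn/m$ for all $j$. For every $s\le m/4$, its error (2) against $s$ Byzantine workers is at most*
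$$
C\,\frac p{rd}+4\cdot2^{-\eta^2rd}.
$$

The first term is the cost of the faults, and it is dominated by the levels with the smallest cells. The second is the rounding error of the last level.

## 5 Conclusion

We showed that the minimax error of one round of gradient aggregation is of order $p/(rd)$, both for stragglers and for Byzantine workers. The constants in our construction are large, and we have not tried to make them practical. We leave open the sharp constant, the worst-case rate when $n\gg D$, and the range $rd\ll\log(1/p)$.

## Structure of the Appendix

Appendix A lists the notation. Appendix B shows that the code is well defined and respects its budgets. Appendix C bounds its error for a fixed seed, and Appendix D proves the main results. Appendix E states the classical facts that we use.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $n,\ m,\ D$ | Numbers of points, workers and coordinates |
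| $d,\ B,\ r$ | Replication, message length and rate |
| $s=pm$ | Number of faulty workers |
| $n_k,\ d_k$ | Number of cells, and of shares per cell, at level $k$ |
| $\Sigma_k,\ Z_k,\ Z_k'$ | Matrices with columns $\sigma_{k,v}$, $z_{k,v}$ and $z'_{k,v}$ |
| $\Xi_k$ | Matrix of rounding errors $\tilde\sigma_{k,v}-\sigma_{k,v}$ |

## B Validity of the Construction

**Proof of Lemma 4.6.** Give each worker $\lceil n'd'/m\rceil$ slots, and map the shares to the slots by a uniformly random injection. The first property then holds.

Fix an integer $1\le a\le m/4$. Put $q=a/m$, $\lambda=\ln(1/q)\ge\ln4$ and $u=\lceil240a/d'\rceil$. If the second property fails for some $S$ of size $a$, then some set $U$ of $u$ cells has at least $3ud'/8$ shares in $S$. For fixed $S$ and $U$, Fact E.1 bounds the probability of this event by $\exp(-ud'\,\mathrm{kl}(3/8,q))$.

We have $\mathrm{kl}(3/8,q)\ge\lambda/40$. Indeed, $\mathrm{kl}(3/8,1/4)>0.038>(\ln4)/40$, and the derivative of $\mathrm{kl}(3/8,q)$ with respect to $\lambda$ is $(3/8-q)/(1-q)\ge1/8$.

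The number of choices of $S$ is at most $e^{a(1+\lambda)}\le e^{2a\lambda}\le e^{ud'\lambda/120}$. Since $en'/u\le(n'd'/m)e^\lambda$, the number of choices of $U$ is at most
$$
(en'/u)^u\le e^{u\lambda(1+\ln_+(n'd'/m))}\le e^{ud'\lambda/120}.
$$
The failure probability for size $a$ is thus at most $e^{-ud'\lambda/120}\le e^{-2a\lambda}\le16^{-a}$. The sum over $a\ge1$ is less than one. ∎

In the rest of this appendix we work under the hypotheses of Theorem 4.7.

**Parameters.** The definition of $\alpha_k$ gives
$$
\sum_k\alpha_k\le8,\qquad \alpha_k^2\ge2^{-k},\qquad
\sum_k\frac{2^k}{\alpha_k}\le\sum_k2^{(K+k)/2}\le4\cdot2^K\le4\eta^2rd. \tag{5}
$$
Using $N\ge\eta rm/2$ and $d_k\ge d\alpha_k/40$, we deduce
$$
\sum_k\frac1{n_k}\le\frac{8\eta d}m,\qquad
\sum_k\frac{2^k}{d_k}\le160\eta^2r,\qquad
n_kd_k\ge\frac{\eta\,rmd}{80\cdot4^k}. \tag{6}
$$
The $n_k$ are powers of two with $n_{k-1}/n_k\in\{1,2,4\}$. They are at least one, by (6) and $d\le m$. They are at most $rm\le n\le D$. The cells are therefore nested and have the sizes claimed in Section 2.1.

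We have $K+1\le\log(rd)\le\log(2+r)+\log d$. For $C_0$ large enough, Assumption 3.2 thus implies $d\ge4800\log^2(rd)$. Consequently
$$
\sum_kd_k\le\frac{9d}{40}+K+1\le\frac d4,\qquad
d_k\ge\frac d{40(K+1)}\ge120\log(rd)\ge120\,(1+\ln(rd)).
$$
As $n_kd_k/m\le rd$, Lemma 4.6 applies at every level.

**Load.** By (6), each worker stores at most
$$
\sum_k\Big(\frac{n_kd_k}m+1\Big)\frac{2n}{n_k}\le\Big(\frac12+16\eta\Big)\frac{dn}m\le\frac{dn}m
$$
points. In particular, the code has replication $d$.

**Descriptions.** The cells of a level are disjoint, so $\|G\|\le1$ implies $\|\Sigma_k\|\le\rho_k$. Each rounding error has norm at most $\tau_k\sqrt D\le\rho_k$. Hence the integer vector $\tilde\sigma_{k,v}/\tau_k$ has $\ell_1$ norm at most $2\rho_k\sqrt D/\tau_k=2D\cdot2^{2^k}$.

Write each coordinate as a sign bit, its $2^k$ lowest bits, and the remaining quotient in unary with a stop bit. This takes at most $(4+2^k)D\le5\cdot2^kD$ bits in total. Listing $\tilde\sigma_{k,v}$ and its at most four children describes $z_{k,v}$ in $b_k$ bits, after padding. If $\|G\|>1$ and a description does not fit, the zero string is used.

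**Message length.** The Reed–Solomon codes exist because $f_k\ge60D/d\ge\log d_k$. Since $D\ge d_k$, we also have $f_k\le61\cdot2^kD/d_k$. By (5) and (6), a message has at most
$$
\sum_k\Big(\frac{n_kd_k}m+1\Big)f_k\le61D\,(8\eta r+160\eta^2r)\le rD\le B
$$
bits.

## C Deterministic Error Bound

**Lemma C.1 (Error decomposition).** *Let $\|G\|\le1$. For every seed and every corruption of at most $s\le m/4$ messages,*
$$
\|\hat y-y\|\le\|\Xi_K1_{n_K}\|+3\sum_{k=0}^K\sqrt{t_k}\,\|Z_k\|.
$$

*Proof.* The vectors (3) telescope:
$$
\sum_kZ_k1_{n_k}=\sum_v\tilde\sigma_{K,v}=y+\Xi_K1_{n_K}.
$$
It therefore suffices to show that $\|Z_k'w_k-Z_k1_{n_k}\|\le3\sqrt{t_k}\|Z_k\|$ at each level.

By Fact E.4, a cell with at most $3d_k/8$ corrupted shares is decoded correctly. By Lemma 4.6, the set $U$ of wrongly decoded cells of level $k$ has $|U|\le t_k$. The indicator of the complement of $U$ is then feasible in (4), so the optimal value is at most $\|Z_k\|^2$.

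Set $a_v=1$ for $v\in U$ and $a_v=1-w_{k,v}$ otherwise. Then
$$
Z_k'w_k-Z_k1_{n_k}=\sum_{v\in U}w_{k,v}z'_{k,v}-Z_ka.
$$
We have $\|a\|^2\le\sum_va_v\le2t_k$, so $\|Z_ka\|\le\sqrt{2t_k}\|Z_k\|$. For every unit vector $x$,
$$
\Big(\sum_{v\in U}w_{k,v}\,x^\top z'_{k,v}\Big)^2\le|U|\sum_vw_{k,v}(x^\top z'_{k,v})^2\le t_k\|Z_k\|^2 .
$$
The claim follows since $1+\sqrt2\le3$. ∎

## D Proofs of the Main Results

**Proof of Theorem 4.7.** The budgets were checked in Appendix B. Fix $G$ with $\|G\|\le1$. The entries of $\Xi_k$ are independent, centered and bounded by $\tau_k$. As $n_k\le D$, Fact E.2 gives
$$
(\mathbf E\|\Xi_k\|^2)^{1/2}\le C\delta_k\rho_k .
$$
At level zero, $Z_0=\Sigma_0+\Xi_0$. For $k\ge1$ the exact sums cancel in (3), so $Z_k=\Xi_k-\Xi_{k-1}Q_k$. Here $Q_k$ is the child–parent incidence matrix, and $\|Q_k\|\le2$. Setting $\delta_{-1}=1$ and using $\rho_{k-1}\le\rho_k$, we get for all $k$
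$$
(\mathbf E\|Z_k\|^2)^{1/2}\le C\delta_{k-1}\rho_k .
$$
By (6),
$$
t_k\rho_k^2=\frac{480\,sn}{n_kd_k}\le C\,4^k\,\frac{np}{rd}.
$$
By independence and $2^{K+1}\ge\eta^2rd$,
$$
\mathbf E\|\Xi_K1_{n_K}\|^2\le n_KD\tau_K^2=2n\delta_K^2\le2n\cdot2^{-\eta^2rd}.
$$
The bound of Lemma C.1 does not depend on the adversary. Minkowski's inequality therefore yields
$$
\Big(\mathbf E\max_{M'}\frac1n\|\hat y-y\|^2\Big)^{1/2}
\le\big(2\cdot2^{-\eta^2rd}\big)^{1/2}+C\sqrt{\frac p{rd}}\ \sum_{k\ge0}2^k\delta_{k-1}.
$$
The series converges, and squaring gives the result. ∎

**Proof of Theorem 4.5.** Put $\varepsilon=\min\{1,p/(8rd)\}$. Since $s\ge2d$ and $rm\le n\le D$, we have $\varepsilon\ge1/(4D)$.

Consider any code. We may assume that $\|\hat y\|\le\sqrt n$, since this ball contains $y$ whenever $\|G\|\le1$, and projecting onto it cannot increase (2). Take $G=X/(10\sqrt D)$, where $X$ is a standard Gaussian matrix. For each fixed seed, Lemma 4.1 and Proposition 4.3 provide a set of at most $s$ stragglers for which
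$$
\mathbf E_G\,\frac1n\|\hat y-y\|^2\ge\frac1{100}\cdot\frac\varepsilon8 .
$$
Thus $W=\max_{M'}\frac1n\|\hat y(M')-y\|^2$ satisfies $\mathbf E_{G,\omega}W\ge\varepsilon/800$.

By Fact E.3 and $n\le D$, the event $E=\{\|G\|>1\}$ has probability at most $e^{-32D}$. Moreover $W\le2+2\|y\|^2/n$, and $\|y\|^2/n$ is distributed as $\chi_D^2/(100D)$. Hence $(\mathbf EW^2)^{1/2}\le3$, and
$$
\mathbf E[W\mathbf 1_E]\le3e^{-16D}\le\frac1{6400D}\le\frac\varepsilon{1600}.
$$
The error (2) is at least $\mathbf E[W\mathbf 1_{E^c}]\ge\varepsilon/1600$. ∎

**Proof of Theorem 3.4.** Let $x=rd$, so that $x\ge C_0\log(1/p)\ge2C_0$. For $C_0$ large enough, we have $x\ge\eta^{-2}$ and $2^{-\eta^2x/2}\le\min\{p,1/x\}$. Thus $2^{-\eta^2x}\le p/x\le 1$. Theorems 4.5 and 4.7 give the two bounds. ∎

**Proof of Corollary 3.5.** Apply the code to $G/(\nu\sqrt n)$, whose norm is at most one, and multiply its output by $\nu/\sqrt n$. Conditionally on the past, the resulting estimate $\hat g_t$ satisfies $\mathbf E\|\hat g_t-\nabla F(\theta_t)\|^2\le C\nu^2p/(rd)$. By smoothness,
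$$
F(\theta_{t+1})\le F(\theta_t)-\frac1{2\beta}\|\nabla F(\theta_t)\|^2+\frac1{2\beta}\|\hat g_t-\nabla F(\theta_t)\|^2 .
$$
Taking expectations and summing over $t$ concludes the proof. ∎

## E Concentration Inequalities and Auxiliary Results

**Fact E.1** (Hoeffding, 1963, Theorems 1 and 4). Draw $h$ items without replacement from a population in which a fraction $q$ is marked. For $q<a<1$, at least $ah$ of them are marked with probability at most $e^{-h\,\mathrm{kl}(a,q)}$, where $\mathrm{kl}(a,q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$.

**Fact E.2** (Vershynin, 2018, Theorem 4.4.5, after integrating the tail). If $\Xi\in\mathbb R^{D\times n'}$ has independent centered entries bounded by $\tau$, then $\mathbf E\|\Xi\|^2\le C\tau^2(D+n')$.

**Fact E.3** (Davidson and Szarek, 2001, Theorem II.13). A standard Gaussian matrix $X\in\mathbb R^{D\times n}$ satisfies $\Pr(\|X\|>\sqrt D+\sqrt n+u)\le e^{-u^2/2}$ for all $u\ge0$.

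**Fact E.4** (Roth, 2006, Chapters 5 and 6). Over any finite field with at least $h$ elements, there are Reed–Solomon codes of length $h$ and any dimension $h'\le h$. They correct $\lfloor(h-h')/2\rfloor$ errors in polynomial time.
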